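# The Price of *De Re* Announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Tang and Wang obtain *de re* announcements by placing assignments in front of ordinary public announcements, and they eliminate them by reduction axioms. We determine what these announcements cost over arbitrary and over reflexive models. Satisfiability for their public announcement logic is NEXPTIME-complete. Adding the single operator $[x:=a][!Px]$ to ordinary public announcement logic already gives hardness. More generally, we classify all finite sets of *de re* announcements with non-modal content. A computable rank, which counts how often an announcement can be informatively repeated, decides between PSPACE-completeness and NEXPTIME-completeness. The same rank separates polynomial from exponential branching of models. Over arbitrary models this gives an unconditional lower bound on eliminating $[x:=a][!Px]$, even with auxiliary symbols and *de dicto* announcements available.

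## 1 Introduction

Reduction axioms are the usual route to completeness in dynamic epistemic logic. They show that a dynamic operator adds no expressive power. They leave open whether it makes reasoning harder, since applying them may enlarge a formula exponentially.

### 1.1 The cost of *de dicto* and *de re* updates

For *de dicto* updates the cost is well understood. Public announcement logic is exponentially more succinct than epistemic logic [10, 12]. Nevertheless, Lutz [12] showed that the two have the same complexity, by a polynomial reduction that names subformulas with fresh letters. With event models, satisfiability becomes NEXPTIME-complete, as shown by Aucher and Schwarzentruber [1]. Their lower bound relies on a nondeterministic union of events in the language.

Knowledge of values goes back to Plaza [15]. Wang and Fan [17] axiomatized it together with announcements by means of a conditional operator, whose logic over arbitrary models is PSPACE-complete by a result of Ding [6]. Announcing a value, or *public inspection*, is studied in [7]. Baltag [3] and Baltag and Smets [4] prove completeness and decidability for richer logics of this kind over epistemic models.

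Cohen, Tang and Wang [5] give a uniform account of *de re* updates, building on the epistemic logic with assignments of [18]. One first stores an object in a variable and then announces something about it. For instance, $[x:=a][!x\approx a]$ announces the value of $a$, and $[x:=a][!Px]$ announces of that object that it is $P$. Their logic PALAS reduces to its static fragment BELAS, which is decidable over arbitrary and over reflexive models but not over S5 models (see [5, 9, 19]). In the two decidable cases it is natural to ask: **can this reduction be made efficient, as it can for *de dicto* announcements?**

### 1.2 Measuring an announcement by repeating it

The answer depends on the announcement. A *de re* announcement may say different things at different worlds. Suppose that we make it, move to a surviving world, make it again, and so on. Its *rank* is the greatest possible length of such a sequence in which every repetition is informative.

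We add a *de re* announcement with non-modal content to Plaza's language of knowing that, knowing what and announcing that. We may add it for fixed names and predicates, or together with all its renamings. Over arbitrary and over reflexive models, satisfiability is then complete for the following classes.

| rank | example | fixed vocabulary | all renamings |
|---|---|---|---|
| at most 1 | $[x:=c][!\,x\approx c]$ | PSPACE | PSPACE |
| finite, at least 2 | $[x:=c][!(x\approx c\lor x\approx d)]$ | PSPACE | NEXPTIME |
| infinite | $[x:=a][!Px]$ | NEXPTIME | NEXPTIME |

The first and third examples appear in [5]. The second is what the bystander learns in the first password example there.

Our contributions are as follows.

- We prove this classification for every finite set of *de re* announcements with non-modal content, and we show that the rank is computable.
- We show that PALAS is NEXPTIME-complete over arbitrary and over reflexive models. The lower bound needs one agent, no private events and no union of events.
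- We give sentences of size polynomial in $n$ from which $[x:=a][!Px]$ cannot be eliminated over arbitrary models in size less than $2^{\Omega(n)}$. This holds even if the result may use auxiliary symbols, assignments, *de dicto* announcements and public inspections. No complexity assumption is needed.

Some of the tools are borrowed. The decision procedure follows Ladner [11] and carries lists of announcements, as in [1, 2, 12]. Finite rank is a variant of the chain condition that defines *equations* in model theory [14]. The lower bound makes one occurrence of a formula do the work of two, as is familiar from first-order theories [8]. Here this has to be done without quantifiers.

**Structure of the paper.** Section 2 introduces the languages and the rank. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 combines them, and Section 6 lists open questions.

## 2 Announcements with assignments

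### 2.1 Language and semantics

We recall the framework of [5]. Fix a non-empty set of agents and infinite supplies of variables, names, and predicate symbols of each arity. Nullary predicate symbols are called *letters*.

**Definition 1 (Language of PALAS).**
$$t::=x\mid a\qquad\quad \varphi::=t\approx t\mid P\vec t\mid\neg\varphi\mid(\varphi\land\varphi)\mid \mathsf K_i\varphi\mid[x:=t]\varphi\mid[!\varphi]\varphi$$
BELAS is the fragment without announcements.

The operator $[x:=t]$ binds $x$, and a *sentence* has no free variables. We use the usual Boolean abbreviations, the duals $\widehat{\mathsf K}_i$ and $\langle!\psi\rangle$, and $\mathsf{Kv}_ia:=[x:=a]\mathsf K_i\,x\approx a$. The size $|\varphi|$ is the number of symbols in $\varphi$.

**Definition 2 (Semantics).** A model $\mathcal M$ has a set of worlds, a relation $R_i$ for each agent, and a non-empty domain of objects. Each world interprets all names and predicate symbols over this domain. Variables are interpreted by an assignment $\sigma$, and $\sigma_w(t)$ is the value of $t$ at $w$. Atoms, Boolean connectives and $\mathsf K_i$ have their usual meaning, and
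$$\begin{aligned}
\mathcal M,w,\sigma\vDash[x:=t]\varphi&\iff\mathcal M,w,\sigma[x\mapsto\sigma_w(t)]\vDash\varphi,\\
\mathcal M,w,\sigma\vDash[!\psi]\varphi&\iff\mathcal M,w,\sigma\vDash\psi\text{ implies }\mathcal M|^\sigma_\psi,w,\sigma\vDash\varphi.
\end{aligned}$$
Here $\mathcal M|^\sigma_\psi$ is the restriction of $\mathcal M$ to the worlds satisfying $\psi$ under $\sigma$. A model is *reflexive* if every $R_i$ is.

For satisfiability it suffices to consider sentences, since free variables can be bound to fresh names. We may also take the domain to be $\mathbb N$. Indeed, the reduction of [5] and the standard translation into first-order logic give countable models, and adding unused objects changes no truth value.

### 2.2 Signals and their rank

**Definition 3 (Signal).** A *signal* $\delta$ consists of distinct variables $\vec x=x_1,\dots,x_k$, names $\vec a=a_1,\dots,a_k$, and a Boolean combination $\alpha(\vec x)$ of atoms whose variables are among $\vec x$. We write
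$$[\delta]\varphi:=[x_1:=a_1]\cdots[x_k:=a_k][!\alpha]\varphi,\qquad\langle\delta\rangle\varphi:=\neg[\delta]\neg\varphi .$$
The variables of signals are reserved and are not used outside signals.

A *state* is an interpretation of the names and predicate symbols over $\mathbb N$. The *message* of $\delta$ at a state $s$ is
$$\delta(s)=\{s'\mid\alpha\text{ is true in }s'\text{ when }\vec x\text{ has the values }s(\vec a)\}.$$
At a world with state $s$, the signal can be executed iff $s\in\delta(s)$. It then keeps exactly the worlds whose states lie in $\delta(s)$.

**Definition 4 (Rank).** A *run* of $\delta$ is a sequence of states $s_1,\dots,s_n$ with $s_j\in\delta(s_i)$ whenever $i\le j$. It is *strict* if
$$\delta(s_1)\cap\dots\cap\delta(s_{j-1})\not\subseteq\delta(s_j)\qquad\text{for }2\le j\le n.$$
The *rank* $\mathrm{rk}(\delta)\in\mathbb N\cup\{\infty\}$ is the supremum of the lengths of strict runs. We write $\mathbb S_1$ for the set of all signals of rank at most 1.

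**Example 5.**

1. Public inspection has rank 1. So does $[x:=c][y:=d][!((x\approx c\land y\approx d)\lor(x\approx d\land y\approx c))]$, which reveals two passwords without saying which is which. In both cases $s'\in\delta(s)$ implies $\delta(s')=\delta(s)$.
2. The signal $[x:=c_1][!(x\approx c_1\lor\dots\lor x\approx c_k)]$ has rank $k$. In a strict run the objects $s_i(c_1)$ are distinct, and all occur among the values of $c_1,\dots,c_k$ in the last state. Conversely, the cyclic shifts of $(1,\dots,k)$ form a run with $s_j(c_1)=j$. A state with value set $\{1,\dots,j-1\}$ witnesses strictness at $j$.
3. The signal $[x:=a][!Px]$ has infinite rank. Take $s_j(a)=j$ and $s_j(P)=\mathbb N$. A state with $P=\{1,\dots,j-1\}$ witnesses strictness at $j$.

**Lemma 6.** If $\mathrm{rk}(\delta)\le1$ and $s,s'$ is a run, then $\delta(s)=\delta(s')$.

*Proof.* The run is not strict, so $\delta(s)\subseteq\delta(s')$. Then $s\in\delta(s')$, so $s',s$ is also a run. This gives the converse inclusion. ∎

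**Proposition 7.** The rank of a signal is computable.

*Proof.* We use Ramsey's theorem on universal sentences [16]. For a universal first-order sentence with only relation symbols and equality, one can compute $n_0$ such that, if the sentence has a model of size $n_0$, it has models of all finite sizes.

A strict run consists of states $s_j$ and witnesses $\hat s_j$ of strictness, indexed by a finite linear order. Call a pair in $\{s,\hat s\}\times\{\text{names of }\delta\}$ a *slot*. We describe the run by finitely many binary relations on the indices. For each two slots, one relation says that the first slot at $i$ has the same value as the second at $j$. For each predicate atom of $\alpha$, two relations say that it holds in $s_j$, respectively in $\hat s_j$, when $\vec x=s_i(\vec a)$.

The following conditions are universal:

- The indices are linearly ordered, and equality of values is an equivalence relation on pairs of a slot and an index.
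- Atoms with the same predicate symbol and equal arguments have the same truth value in the same state.
- $s_j\in\delta(s_i)$ for $i\le j$, and $\hat s_j\in\delta(s_i)\setminus\delta(s_j)$ for $i<j$.

A strict run of length $n$ gives a model of size $n$. Conversely, such a model gives a strict run whose objects are the equivalence classes. So the rank is infinite if there is a model of size $n_0$. Otherwise it is the largest size below $n_0$ of a model, or 0 if there is none. ∎

**Definition 8 (Languages with signals).** For a set $\Delta$ of signals, the language $\mathbf L(\Delta)$ is
$$\varphi::=a\approx b\mid P\vec a\mid\neg\varphi\mid(\varphi\land\varphi)\mid\mathsf K_i\varphi\mid\mathsf{Kv}_ia\mid[!\varphi]\varphi\mid[\delta]\varphi\qquad(\delta\in\Delta).$$
The language $\mathbf L^+(\Delta)$ also allows variables and arbitrary assignments, but requires each $\psi$ in an announcement $[!\psi]$ outside a signal to be a sentence. We write $\Delta^*$ for the closure of $\Delta$ under injective, arity-preserving renamings of names and predicate symbols.

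Thus $\mathbf L(\Delta)\subseteq\mathbf L^+(\Delta)\subseteq$ PALAS, and BELAS $\subseteq\mathbf L^+(\emptyset)$. Renaming preserves rank.

## 3 Adding signals of finite rank

We give one decision procedure for all of PALAS and then show that finite rank makes it run in polynomial space.

### 3.1 A decision procedure

Let $\varphi$ be a sentence and put $N=|\neg\varphi|$. When $\varphi$ is given in some $\mathbf L^+(\Delta)$, we treat its signals as primitive operators. For a general PALAS input, no operator is treated as a signal.

We allow natural numbers as rigid terms. An *instance* is a subformula occurrence of $\neg\varphi$ with numbers substituted for its free variables. A *context* $C$ is a list of entries of two kinds:

- instances of announced formulas;
- *$\delta$-entries* $\alpha(\vec o)$, tagged with an occurrence of the signal $\delta$, where $\vec o$ is a tuple of numbers.

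A $\delta$-entry defines a message, namely the set of states satisfying it. We write $\mathcal M|C$ for the result of restricting $\mathcal M$ by the entries of $C$ in order. A *task* is a pair $(C,\theta)$ of a context and an instance.

The procedure builds a tree depth-first. Each node receives one task as its *demand* and a set of tasks as its *constraints*. A demand $(C,\theta)$ requires the node to survive $C$ and then falsify $\theta$. A constraint $(C,\theta)$ requires it to satisfy $\theta$ if it survives $C$. The root has the demand $(\emptyset,\neg\varphi)$ and no constraints.

A node at depth $k$ guesses a valuation $g_k$ of the names of $\varphi$, with values below $N(k+1)$. It has access to the valuations $g_0,\dots,g_{k-1}$ of its ancestors. It keeps a table of truth values for predicate atoms over numbers and for tasks $(C,\mathsf K_i\theta)$. Each value is guessed and recorded when it is first needed. The node computes $\mathrm{val}(C,\theta)$ as follows.

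1. In an atom, replace the names using $g_k$, and then compare the numbers or consult the table. Boolean connectives are evaluated as usual.
2. $\mathrm{val}(C,[x:=t]\theta)=\mathrm{val}(C,\theta[g_k(t)/x])$, where $g_k$ fixes numbers.
3. $\mathrm{val}(C,[!\psi]\theta)$ is true if $\mathrm{val}(C,\psi)$ is false. Otherwise it is $\mathrm{val}(C\psi,\theta)$.
4. $\mathrm{val}(C,[\delta]\theta)$ is true if $\alpha(g_k(\vec a))$ evaluates to false as in rule 1. Otherwise it is $\mathrm{val}(C',\theta)$, where $C'$ is obtained as follows. Let $m$ be the message defined by $\alpha(g_k(\vec a))$.
   - If $C$ has $\delta$-entries and the intersection of their messages is contained in $m$, then $C'=C$.
   - Otherwise append $\alpha(g_j(\vec a))$ to $C$, for the least $j\le k$ such that this formula defines $m$.
5. $\mathrm{val}(C,\mathsf K_i\theta)$ is read from the table.

The comparisons in rule 4 are entailments between Boolean combinations of atoms, so they are in coNP.

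The test $\mathrm{live}(C)$ goes through the entries of $C$ in order and fails at the first false one. A $\delta$-entry is evaluated directly as in rule 1. Any other entry $\psi$ is evaluated by $\mathrm{val}(C_0,\psi)$, where $C_0$ is the part of $C$ before it.

The node performs the following steps and rejects if any of them fails.

- For its demand $(C,\theta)$, it checks that $\mathrm{live}(C)$ succeeds and then that $\mathrm{val}(C,\theta)$ is false.
- For each constraint $(C,\theta)$ such that $\mathrm{live}(C)$ succeeds, it checks that $\mathrm{val}(C,\theta)$ is true.
- In the reflexive case only, it checks that $\mathrm{val}(C,\theta)$ is true for every $(C,\mathsf K_i\theta)$ recorded as true. This includes tasks recorded during this step.
- For each $(C,\mathsf K_i\theta)$ recorded as false, it creates an $i$-child with demand $(C,\theta)$. The constraints of this child are all $(C',\theta')$ such that $(C',\mathsf K_i\theta')$ is recorded as true.

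The number of knowledge operators in a task does not grow under val or live, and it drops when the task is passed to a child. So all depths are below $N$, and all numbers used are below $N^2$.

An accepting computation defines a model on its tree. Names are interpreted by the valuations and predicates by the tables, with unrecorded atoms false. In the reflexive case we add all loops.

**Lemma 9.** The model defined by an accepting computation satisfies $\varphi$ at its root. If $\varphi$ has a model in the relevant class, there is an accepting computation.

*Proof.* Let $\mathcal M$ be the model of an accepting computation. The *weight* of $(C,\theta)$ is the number of symbols in $\theta$ and in the entries of $C$, where each signal entry counts as one symbol. We show by induction on weight:

> If $\mathrm{val}(C,\theta)$ is called at a node $w$ of $\mathcal M|C$, it returns the truth value of $\theta$ at $\mathcal M|C,w$.

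All calls made by $\mathrm{live}(C)$ have smaller weight than $(C,\theta)$. So we may assume that $\mathrm{live}(C)$ correctly tests membership in $\mathcal M|C$ wherever it is called.

Rules 1–3 follow the semantics and lower the weight. So does rule 4, because $\mathcal M|C'$ is the restriction of $\mathcal M|C$ to $m$ in both of its cases. Consider rule 5. If the recorded value is false, the corresponding child lies in $\mathcal M|C$ and falsifies $\theta$ there. If it is true, every $i$-child in $\mathcal M|C$ satisfies $\theta$ there, and so does $w$ in the reflexive case. This completes the induction, and the demand of the root gives $\varphi$.

For the converse, suppose that the demand and constraints of a node at depth $k$ are met by a world $w$ of a model with domain $\mathbb N$. They mention only numbers below $Nk$. After permuting the other numbers, we may assume that the names of $\varphi$ have values below $N(k+1)$ at $w$. Make all guesses according to the truth at $w$. Then every call $\mathrm{val}(C,\theta)$ has a context that $w$ survives, and it returns the correct value. So all checks succeed. Each false task $(C,\mathsf K_i\theta)$ has a witnessing successor of $w$, which meets the demand and constraints of the corresponding child. The claim follows by induction on the remaining depth. ∎

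### 3.2 Complexity

A language has *polynomial branching* over a class of models if each satisfiable sentence $\varphi$ has a model in that class in which every world has at most $p(|\varphi|)$ successors, for a fixed polynomial $p$.

**Theorem 10.**

1. Satisfiability for PALAS is in NEXPTIME over arbitrary and over reflexive models.
2. Let $\Delta$ be a finite set of signals of finite rank. Then $\mathbf L^+(\mathbb S_1\cup\Delta)$ over arbitrary models, and $\mathbf L(\mathbb S_1\cup\Delta)$ over reflexive models, have satisfiability in PSPACE and have polynomial branching.

*Proof.* In any task $(C,\theta)$ that arises, the entries of $C$ come, in order, from the dynamic operators that have $\theta$ in their scope. Here the scope of $[!\psi]$ does not include $\psi$. An ordinary announcement contributes exactly one entry, and a signal at most one.

Hence tasks have polynomial size, and there are at most exponentially many. Since the depth is below $N$, the whole computation takes exponential time. This proves (1).

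For (2), put $R=\sum_{\delta\in\Delta}\mathrm{rk}(\delta)$. Fix a node at depth $k$ of an accepting computation, and let $s_0,\dots,s_k$ be the states along its branch. Call $j\le k$ a *source* for $\delta$ if $s_j,\dots,s_k\in\delta(s_j)$.

**Claim 10.1.** For each subformula occurrence, at most $(N^2+1)^R$ contexts occur with it in calls of val at this node.

*Proof of Claim.* A $\delta$-entry is created at depth $j$ only after $s_j\in\delta(s_j)$ has been checked, and it is placed at the end of the list. At later depths, val is called with an inherited context, or with a prefix of one, only after live has checked its entries. So the $\delta$-entries of any context in question define messages $\delta(s_{j_1}),\dots,\delta(s_{j_l})$ for sources $j_1\le\dots\le j_l$.

It follows that $s_{j_1},\dots,s_{j_l}$ is a run. By rule 4 it is strict, so $l\le\mathrm{rk}(\delta)$.

We now count the possibilities for a fixed occurrence.

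- Entries from ordinary announcements are sentences, so they are determined.
- A signal $\delta\in\mathbb S_1$ contributes only the entry of its outermost relevant operator. Any two sources form a run, so by Lemma 6 they give the same message. Rule 4 represents this message by the least suitable index on the branch. Hence this entry is determined too.
- Signals from $\Delta$ contribute at most $R$ entries in total. Each is specified by an operator occurrence and an index, which leaves at most $N^2$ choices. ∎

**Claim 10.2.** Each subformula occurrence has at most $N^2$ instances in calls of val at this node.

*Proof of Claim.* In $\mathbf L$, a subformula outside a signal has at most one free variable, namely that of a $\mathsf{Kv}_i$. This gives the bound.

For $\mathbf L^+$ over arbitrary models the instance is unique. Let $x$ be free in $\theta$. Announced formulas are sentences, so the syntactic path from the binder $[x:=t]$ down to $\theta$ does not enter one. Every call on $\theta$ therefore arises from a call on this binder by following that path. Along the path, the depth increases by exactly one at each knowledge operator and nowhere else. So the depth at which the binder was evaluated is determined. By induction from the outermost binder, so is the value of $x$. ∎

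Thus val is called on at most $N^3(N^2+1)^R$ tasks at each node. This bounds the number of children, which gives polynomial branching by Lemma 9. It also gives a polynomial bound on the size of the tables, and we reject any computation that exceeds this bound. Only one branch is stored at a time, so Savitch's theorem gives membership in PSPACE. ∎

## 4 Adding signals that can be informatively repeated

If a second announcement of a signal can be informative, then the choice between announcing it here and announcing it one step later carries a bit of information. We use $n$ such choices to reach one world in $2^n$ different updated models.

### 4.1 Ladders

**Definition 11 (Ladder).** A *ladder* for signals $\delta_1,\dots,\delta_n$ consists of states $s_i^0,s_i^1,\hat s_i$ for $1\le i\le n$ with the following property. Put $m_i^b=\delta_i(s_i^b)$ and $I_i=\bigcap_{j<i}(m_j^0\cap m_j^1)$, where $I_1$ is the set of all states. Then
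$$s_i^0\in I_i\cap m_i^0,\qquad s_i^1\in I_{i+1},\qquad\hat s_i\in(I_i\cap m_i^0)\setminus m_i^1 .$$

**Lemma 12.** Let $n\ge1$.

1. If $\mathrm{rk}(\delta)=\infty$, the sequence $\delta,\dots,\delta$ of length $n$ has a ladder.
2. If $\mathrm{rk}(\delta)\ge2$, any $n$ renamings of $\delta$ with pairwise disjoint vocabularies have a ladder.

*Proof.* For (1), let $s_1^0,s_1^1,\dots,s_n^0,s_n^1$ be a strict run, and let $\hat s_i$ witness strictness at $s_i^1$.

For (2), take a strict run $s,s'$ and a state $\hat s\in\delta(s)\setminus\delta(s')$. On the vocabulary of $\delta_i$, let $s_i^0,s_i^1,\hat s_i$ be copies of $s,s',\hat s$ respectively. On the vocabulary of each other $\delta_j$, let all three be copies of $s'$. The conditions follow from $s\in\delta(s)$ and $s'\in\delta(s)\cap\delta(s')$. ∎

### 4.2 Quantifying over addresses

Fix signals $\delta_1,\dots,\delta_n$, a number $h\ge1$, and one knowledge operator $\mathsf K$. All letters introduced below are fresh for the signals. We use the *labels*
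$$u_1,v_1,u_2,v_2,\dots,u_n,v_n,u_{n+1},z_1,\dots,z_h\tag{$*$}$$
and further labels $q_1,\dots,q_n$. Labels are pairwise incompatible, satisfiable conjunctions of literals, for example binary codes.

A world labelled $z_h$ is a *card*. Its *address* is the string in $\{0,1\}^n$ given by further letters $p_1,\dots,p_n$. For a label $\ell$, put
$$\Box_\ell\varphi:=\mathsf K(\ell\to\varphi),\qquad\Diamond_\ell\varphi:=\neg\Box_\ell\neg\varphi.$$
For $\ell$ in $(*)$, let $B_\ell$ be the string of boxes for all the labels after $\ell$ in $(*)$, in order. Thus $B_\ell\varphi$ says that $\varphi$ holds at every card reached by following $(*)$.

Let $\tau$ and $\chi$ be sentences. Put $\chi_{n+1}:=\chi$, and for $i=n,\dots,1$ define
$$\begin{aligned}
\pi_i&:=z_h\to(p_i\leftrightarrow\Box_{q_i}\bot),\\
\mathit{test}_i&:=[\delta_i]B_{u_i}\Diamond_{q_i}\top\ \land\ \Box_{v_i}[\delta_i]B_{v_i}\Box_{q_i}\bot,\\
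\mathit{end}_i&:=(u_i\to\Box_{v_i}\Box_{u_{i+1}}\bot)\land(v_i\to\Diamond_{u_{i+1}}\top),\\
\gamma_i&:=[\delta_i]\,[!\pi_i]\,[!(u_{i+1}\to\neg\chi_{i+1})]\,\mathit{end}_i,\\
\chi_i&:=\mathit{test}_i\land\langle!\gamma_i\rangle\Box_{v_i}\bot .
\end{aligned}$$
Finally, put
$$\begin{aligned}
\mathit{path}&:=u_1\land\langle\delta_1\rangle\Diamond_{v_1}\langle\delta_1\rangle\Diamond_{u_2}\cdots\langle\delta_n\rangle\Diamond_{v_n}\langle\delta_n\rangle\Diamond_{u_{n+1}}\tau,\\
\Phi(\tau,\chi)&:=\mathit{path}\land\chi_1 .
\end{aligned}$$

Announcing $\delta_i$ at $u_i$ stands for the bit 0, and announcing it at $v_i$ stands for the bit 1. By $\mathit{test}_i$, a card can read this bit off its $q_i$-successors. The announcement $\pi_i$ then removes the cards whose address disagrees with the bit.

The formula $\chi_{i+1}$ occurs only once in $\chi_i$. So $\Phi(\tau,\chi)$ can be written down in time polynomial in $n$, $h$ and the sizes of $\tau$, $\chi$ and the signals. The next lemma shows that this one occurrence covers both values of the bit.

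**Lemma 13.** At any world labelled $u_i$ in any model, $\langle!\gamma_i\rangle\Box_{v_i}\bot$ is equivalent to
$$[\delta_i][!\pi_i]\Box_{v_i}\Box_{u_{i+1}}\chi_{i+1}\ \land\ \Box_{v_i}\langle\delta_i\rangle[!\pi_i]\Box_{u_{i+1}}\chi_{i+1}.$$

*Proof.* The formula $\langle!\gamma_i\rangle\Box_{v_i}\bot$ is equivalent to $\gamma_i\land\Box_{v_i}\neg\gamma_i$.

Announcing $u_{i+1}\to\neg\chi_{i+1}$ removes exactly the $u_{i+1}$-worlds that satisfy $\chi_{i+1}$. Hence $[!(u_{i+1}\to\neg\chi_{i+1})]\mathit{end}_i$ is equivalent to $\Box_{v_i}\Box_{u_{i+1}}\chi_{i+1}$ at a $u_i$-world, and to $\neg\Box_{u_{i+1}}\chi_{i+1}$ at a $v_i$-world.

So at a $u_i$-world, $\gamma_i$ is equivalent to the first conjunct. At a $v_i$-world $\pi_i$ is always true, so there $\neg\gamma_i$ is equivalent to $\langle\delta_i\rangle[!\pi_i]\Box_{u_{i+1}}\chi_{i+1}$. ∎

A *card path* from a world $r$ is a path $r,y_1,\dots,y_h$ in which $y_j$ has label $z_j$. Its address is the address of $y_h$.

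**Lemma 14.** Suppose $\mathcal M,w\vDash\Phi(\tau,\chi)$. Then there are a world $r$, a submodel $\mathcal M_*$, and submodels $\mathcal M_\beta$ for $\beta\in\{0,1\}^n$, all containing $r$, such that:

1. $\mathcal M_*,r\vDash\tau$, and $\mathcal M_\beta,r\vDash\chi$ for every $\beta$;
2. every card path from $r$ in $\mathcal M_*$ with address $\beta$ lies in $\mathcal M_\beta$;
3. every card path from $r$ in $\mathcal M_\beta$ has address $\beta$.

*Proof.* The formula $\mathit{path}$ provides a path
$$w=w_1^0,\ w_1^1,\ w_2^0,\ \dots,\ w_n^1,\ w_{n+1}^0=r$$
with labels $u_1,v_1,\dots,u_{n+1}$, which we call the *spine*.

Let $X_i^b$ be the set of worlds of $\mathcal M$ kept by $\delta_i$ when it is announced at $w_i^b$. Signals have non-modal content, so making this announcement in any submodel also restricts it to $X_i^b$. By $\mathit{path}$, the set $X_i^b$ contains the spine from $w_i^b$ onwards. Moreover, $\tau$ holds at $r$ in the restriction $\mathcal M_*$ of $\mathcal M$ to $\bigcap_{i,b}X_i^b$.

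Fix $\beta$ and define
$$\mathcal N_1=\mathcal M,\qquad\mathcal N_i'=\mathcal N_i\text{ restricted to }X_i^{\beta_i},\qquad\mathcal N_{i+1}=\mathcal N_i'|_{\pi_i},\qquad\mathcal M_\beta=\mathcal N_{n+1}.$$
The announcements $\pi_i$ remove only cards. So $\mathcal N_i$ contains the spine from $w_i^0$ onwards, while $\mathcal N_i'$ and $\mathcal N_{i+1}$ contain it from $w_i^{\beta_i}$ onwards.

By induction on $i$, we have $\mathcal N_i,w_i^0\vDash\chi_i$. The inductive step uses the first conjunct of Lemma 13 if $\beta_i=0$, and the second if $\beta_i=1$. This proves (1).

Now take a card path from $r$ in $\mathcal N_i'$. Since $\mathcal N_i,w_i^0\vDash\mathit{test}_i$, its card satisfies $\Box_{q_i}\bot$ in $\mathcal N_i'$ iff $\beta_i=1$. So the path lies in $\mathcal N_{i+1}$ iff the $i$-th bit of its address is $\beta_i$. This gives (3). It also gives (2) by induction on $i$, since a path in $\mathcal M_*$ lies in every $X_i^{\beta_i}$. ∎

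For the converse direction, a *deck* is a finite tree $T$ of height $h$ with a valuation of the fresh letters. Its root has label $u_{n+1}$, and its nodes at depth $j\ge1$ have label $z_j$. Let $T_\beta$ be $T$ without the cards whose address differs from $\beta$.

A formula is *layered* if it is built from fresh letters by Boolean connectives and boxes, and every box at nesting depth $j$ is $\Box_{z_j}$. Layered formulas are evaluated at the root of a deck.

**Lemma 15.** Suppose that $\delta_1,\dots,\delta_n$ have a ladder and that $\tau,\chi$ are layered. Suppose that $T$ is a deck with $T\vDash\tau$ and $T_\beta\vDash\chi$ for all $\beta$. Then $\Phi(\tau,\chi)$ has a reflexive model.

*Proof.* Take a path $w_1^0,w_1^1,\dots,w_n^0,w_n^1$ labelled $u_1,v_1,\dots,u_n,v_n$, and continue it to the root $w_{n+1}^0$ of $T$. Give every card $n$ children, labelled $q_1,\dots,q_n$. Interpret the vocabulary of the signals by

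- $s_i^b$ at $w_i^b$,
- $s_n^1$ throughout $T$,
- $\hat s_i$ at every world labelled $q_i$.

Add all loops, for all agents. Below, each box $\Box_\ell$ is evaluated at a world whose label is not $\ell$, so the loops play no role.

The first two ladder conditions ensure that each announcement in $\mathit{path}$ can be executed and keeps the rest of the spine and all of $T$. Hence $\mathit{path}$ holds at $w_1^0$.

For each $\beta$, define $\mathcal N_i$ and $\mathcal N_i'$ as in Lemma 14. Note that $\mathcal N_i$ depends only on $\beta_1,\dots,\beta_{i-1}$. By the third ladder condition, $\mathcal N_i'$ contains all $q_i$-worlds if $\beta_i=0$, and none if $\beta_i=1$.

This has two consequences. First, $\mathit{test}_i$ holds at $\mathcal N_i,w_i^0$. Second, $\pi_i$ removes exactly those remaining cards whose $i$-th bit differs from $\beta_i$. So the part of $T$ left in $\mathcal N_{n+1}$ is $T_\beta$, and $\mathcal N_{n+1},w_{n+1}^0\vDash\chi$.

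At $\mathcal N_i,w_i^0$, the two conjuncts of Lemma 13 say that $\mathcal N_{i+1},w_{i+1}^0\vDash\chi_{i+1}$ for the two values of $\beta_i$. Downward induction on $i$ therefore gives $\mathcal N_i,w_i^0\vDash\chi_i$ for all $\beta$. The case $i=1$ completes the proof. ∎

### 4.3 Complexity

**Theorem 16.** Let $\mathbf L$ be $\mathbf L(\{\delta\})$ with $\mathrm{rk}(\delta)=\infty$, or $\mathbf L(\{\delta\}^*)$ with $\mathrm{rk}(\delta)\ge2$. Already with one agent:

1. There are sentences $\varphi_n\in\mathbf L$ of size polynomial in $n$, each with a reflexive model, such that every model of $\varphi_n$ has a world with at least $2^n$ successors.
2. Satisfiability for $\mathbf L$ is NEXPTIME-hard over arbitrary and over reflexive models.

*Proof.* By Lemma 12, we can write down in polynomial time signals $\delta_1,\dots,\delta_n$ of $\mathbf L$ that have a ladder. The ladder itself need not be computed.

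For (1), take $h=1$ and $\varphi_n=\Phi(\top,\Diamond_{z_1}\top)$. Lemma 15 applies to the deck with one card for each address. Conversely, by Lemma 14(1) and (3), the world $r$ has a successor with each address.

For (2), we reduce from succinct 3-colourability, which is NEXPTIME-complete [13]. An instance is a Boolean circuit with $2n$ inputs that describes the edges of a graph on $\{0,1\}^n$, and the question is whether this graph is 3-colourable. Introducing a letter for each gate gives a propositional formula $\varepsilon(e_1,\dots,e_k)$ of polynomial size, with $k\ge2n$, such that $(\beta,\beta')$ is an edge iff some valuation beginning with $\beta\beta'$ satisfies $\varepsilon$.

Put $h=k+1$. Write $\Box_{[i,j]}$ for $\Box_{z_i}\cdots\Box_{z_j}$, which is empty if $j<i$. Let $\kappa_1,\kappa_2,\kappa_3$ be pairwise incompatible, satisfiable conjunctions of literals in new letters, standing for the colours. Let $f$ be another new letter, and put $f_0=\neg f$ and $f_1=f$. Define
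$$\begin{aligned}
\mathit{card}_b(c):={}&\Diamond_{z_h}(f_b\land\kappa_c)\land\bigwedge_{i=1}^n\big(e_{bn+i}\to\Box_{z_h}(f_b\to p_i)\big)\land\bigwedge_{i=1}^n\big(\neg e_{bn+i}\to\Box_{z_h}(f_b\to\neg p_i)\big),\\
\tau:={}&\bigwedge_{j=1}^k\Box_{[1,j-1]}\big(\Diamond_{z_j}\Box_{[j+1,k]}e_j\land\Diamond_{z_j}\Box_{[j+1,k]}\neg e_j\big)\\
&\land\ \Box_{[1,k]}\Big(\varepsilon\to\bigvee_{c\ne c'}\big(\mathit{card}_0(c)\land\mathit{card}_1(c')\big)\Big),\\
\chi:={}&\Box_{[1,h]}\kappa_1\lor\Box_{[1,h]}\kappa_2\lor\Box_{[1,h]}\kappa_3 .
\end{aligned}$$
Both $\tau$ and $\chi$ are layered.

Suppose that the graph has a proper 3-colouring. Take the full binary tree of depth $k$, and let each leaf carry the valuation of $e_1,\dots,e_k$ given by its position. Below a leaf whose valuation begins with $\beta\beta'$, place two cards. One satisfies $f_0$ and has the address and colour of $\beta$. The other satisfies $f_1$ and has the address and colour of $\beta'$. This deck satisfies $\tau$, and each $T_\beta$ satisfies $\chi$. By Lemma 15, $\Phi(\tau,\chi)$ has a reflexive model.

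Conversely, suppose that $\Phi(\tau,\chi)$ has any model, and apply Lemma 14. Give the vertex $\beta$ a colour $c$ such that $\mathcal M_\beta,r\vDash\Box_{[1,h]}\kappa_c$.

Let $(\beta,\beta')$ be an edge. By the first line of $\tau$, every valuation of $e_1,\dots,e_k$ occurs at the end of a path from $r$ in $\mathcal M_*$ labelled $z_1,\dots,z_k$. Choose a valuation that begins with $\beta\beta'$ and satisfies $\varepsilon$. The second line of $\tau$ gives two card paths in $\mathcal M_*$, with addresses $\beta$ and $\beta'$, whose cards have different colours. By Lemma 14(2), these paths lie in $\mathcal M_\beta$ and $\mathcal M_{\beta'}$ respectively. So the two cards have the colours that we gave to $\beta$ and $\beta'$, and the colouring is proper. ∎

## 5 The classification

For a finite set $\Delta$ of signals, let $\mathrm{rk}(\Delta)$ be the largest rank of a member, with $\mathrm{rk}(\emptyset)=0$.

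**Theorem 17.** Let $\Delta$ be a finite set of signals. The following hold over arbitrary models and over reflexive models.

1. Satisfiability for $\mathbf L(\Delta)$ is PSPACE-complete if $\mathrm{rk}(\Delta)<\infty$, and NEXPTIME-complete otherwise.
2. Satisfiability for $\mathbf L(\Delta^*)$ is PSPACE-complete if $\mathrm{rk}(\Delta)\le1$, and NEXPTIME-complete otherwise.
3. $\mathbf L(\Delta)$ has polynomial branching iff $\mathrm{rk}(\Delta)<\infty$, and $\mathbf L(\Delta^*)$ has polynomial branching iff $\mathrm{rk}(\Delta)\le1$.
4. Satisfiability for PALAS is NEXPTIME-complete.

Over arbitrary models, (1)–(3) also hold with $\mathbf L^+$ in place of $\mathbf L$.

*Proof.* PSPACE-hardness is inherited from the modal logics K and T [11]. The upper bounds and polynomial branching come from Theorem 10, noting that $\Delta^*\subseteq\mathbb S_1$ if $\mathrm{rk}(\Delta)\le1$. The remaining statements come from Theorem 16 and, for (4), Example 5(3). ∎

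In particular, over arbitrary models there is no polynomial-time satisfiability-preserving translation of PALAS into BELAS unless PSPACE = NEXPTIME. For translations whose output entails their input we need no assumption. These include equivalence-preserving reductions, and reductions that name subformulas by auxiliary symbols.

**Corollary 18.** Let $\delta$ be $[x:=a][!Px]$. There are satisfiable sentences $\varphi_n\in\mathbf L(\{\delta\})$ of size polynomial in $n$ with the following property over arbitrary models. For each finite set $\Delta$ of signals of finite rank, every satisfiable sentence of $\mathbf L^+(\mathbb S_1\cup\Delta)$ that entails $\varphi_n$ has size $2^{\Omega(n)}$, whatever its vocabulary. The implied constant depends only on $\Delta$.

*Proof.* Take $\varphi_n$ from Theorem 16(1), and let $\psi$ be such a sentence. By Theorem 10, $\psi$ has a model in which every world has at most $p(|\psi|)$ successors, for a polynomial $p$ depending only on $\Delta$. This is also a model of $\varphi_n$, so $p(|\psi|)\ge2^n$. ∎

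It remains to explain why Theorem 17 uses $\mathbf L$ rather than $\mathbf L^+$ over reflexive models. There, the choice between staying at a world and moving on already gives unrestricted assignments the power of a ladder.

**Proposition 19.** Satisfiability for BELAS over reflexive models is NEXPTIME-complete, already with one agent.

*Proof.* The upper bound is Theorem 10(1). For hardness, let $\varepsilon(e_1,\dots,e_k)$ describe a graph as in the proof of Theorem 16. Take $n$-ary predicates $P_1,P_2,P_3$, and let $\kappa_c(\vec x)$ say that $P_c$ is the only one of them true of $\vec x$. Put
$$\theta:=\varepsilon(x_1\approx y_1,\dots,x_k\approx y_1)\to\bigvee_{c\ne c'}\big(\kappa_c(x_1,\dots,x_n)\land\kappa_{c'}(x_{n+1},\dots,x_{2n})\big).$$
Let $\lambda$ be the formula $\widehat{\mathsf K}(a\approx y_1\land\widehat{\mathsf K}(a\approx y_0\land\cdots))$ with $k$ diamonds, in which $y_1$ and $y_0$ alternate. Let $Q_i$ be the prefix $\mathsf K[x_i:=a]\mathsf K$. Consider the sentence
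$$[y_0:=a][y_1:=b]\big(\neg\,y_0\approx y_1\land\lambda\land Q_1\cdots Q_k\theta\big).$$

In a reflexive model of this sentence, $\lambda$ gives a path $w_0,\dots,w_k$ along which $a$ alternates between the values of $y_0$ and $y_1$. The prefix $Q_i$ can pass from $w_{i-1}$ to $w_i$ by looping first or by looping last. These two ways give $x_i$ the two different values. So $\theta$ holds at $w_k$ for all $2^k$ choices of values, and the predicates at $w_k$ yield a proper colouring. Isolated vertices may be coloured arbitrarily.

Conversely, given a proper colouring, take two worlds with the universal relation and domain $\{0,1\}$. Let $a$ denote 0 at the first world and 1 at the second. At both worlds let $b$ denote 1, and let the $P_c$ be the colour classes. The sentence holds at the first world. ∎

## 6 Future directions

Over arbitrary and reflexive models, the rank determines when a *de re* announcement with non-modal content is as cheap as a *de dicto* one. Several cases lie outside this classification.

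- **Modal content.** For an announcement such as $[x:=a][!\mathsf K_iPx]$, the message depends on earlier updates. We do not know whether a suitable rank still gives a dichotomy.
- **Epistemic models.** Our upper bounds use tree models and do not apply to S5. It would be interesting to know the complexity there of those languages $\mathbf L(\Delta)$ that are decidable.
- **Event models.** One can ask for the same classification for a fixed finite set of the *de re* event models of [5], with or without factual change.
- **Nesting.** Lemma 13 puts announcements inside announced formulas. We have not determined the complexity when the depth of this nesting is bounded.
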